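# A Long Instrumental Variable Regime Identifies Population Average Treatment Regime Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable regime (IVR) supplies one instrument for each of a sequence of endogenous treatments. Under unrestricted heterogeneity it has been used to identify effects for compliers. We show that a long IVR identifies effects for the whole population, provided that outcomes are continuous in the path of accumulated treatment. We assume neither monotonicity nor any restriction on how selection depends on gains. In continuous time, identification is equivalent to approximate controllability of the treatment by the instrument. It holds for every regime, with an explicit formula, once each unit's first stage is bounded away from zero. We also determine how much data is needed. If the first stage has $R^2$ equal to $r$ and outcomes are $\beta$-Hölder in the total dose, the minimax rate is $n^{-\theta+o(1)}$, where $\theta(1-\theta)=\beta(1-2\theta)(r-\theta)$. For outcomes that depend on the whole path we find the exact asymptotic minimax risk. Both results carry over to binary instruments and treatments as the number of periods grows.

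*Keywords:* instrumental variable regime, average treatment effect, unrestricted heterogeneity, controllability, minimax rate.

## 1 Introduction

Treatments in economics, medicine and online commerce are often taken repeatedly, and people choose them with their own outcomes in mind. A decision maker usually wants to know what would happen if everyone followed a given sequence of treatments. In this paper we show that sequentially randomized instruments can answer this question without a model of selection and without restrictions on effect heterogeneity.

Pham and Chen (2016) use an instrumental variable regime (IVR) to extend the local average treatment effect of Imbens and Angrist (1994) to sequences of treatments. Their aim is the average effect of a regime without functional form assumptions. They obtain effects within compliance types, chiefly for units that comply in every period. The share of such units can fall exponentially with the horizon. Later work that leaves heterogeneity unrestricted gives local effects (Blackwell and Pashley, 2023; Sojitra and Syrgkanis, 2024; Picchetti, 2026) or bounds (Chen and Zhang, 2023; Han, 2024).

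Point identification of population effects has required more structure. Heckman and Navarro (2007) use index models with large support. Han (2021) uses rank similarity and a second exclusion restriction. Michael et al. (2024) and Chen, Zhang and Cui (2025) rule out additive interactions between the instrument and the unmeasured confounders. Yang et al. (2026) assume that effects and compliance are uncorrelated within sites.

Our idea is easiest to see in Pham and Chen's advertising example, where displaying an ad is the instrument and clicking it is the treatment. The platform cannot make a user click on a given day. It can, however, watch her click count and display the ad whenever she falls behind a schedule. Any user who responds often enough then stays close to the schedule, although she may ignore most of the ads. If purchases depend continuously on accumulated exposure, the mean outcome under this feedback rule is close to the population mean under the schedule. The rule need not be run, because sequential randomization identifies the outcome distribution under every feedback rule.

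We develop this idea in three steps.

1. With binary instruments and treatments, regimes whose intensity is within reach of the instrument are identified up to order $(\log T/T)^\beta$. Defiers are allowed, and the order is sharp (Theorem 3.2).
2. In continuous time, a regime's mean outcome is identified if and only if the instrument can steer the treatment arbitrarily close to the regime (Theorem 4.2). A first stage bounded away from zero suffices for all regimes, however weak it is and whatever its sign (Theorem 4.4).
3. We find the minimax risk when the instruments were assigned without feedback (Theorems 5.4 and 6.1). Instrument strength determines the exponent of the rate for a dose. For a whole path, $n$ instrumented units are worth, to first order, $n^r$ units with an exogenous treatment, where $r$ is the first-stage $R^2$.

The substantive restriction is continuity. It covers outcomes driven by a stock, such as advertising goodwill or a drug concentration. It excludes outcomes that hinge on the treatment in a single one of many periods.

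Section 2 sets up the model and Section 3 treats the binary case. Sections 4 and 5 contain the main identification and estimation results. Section 6 returns to the advertising example, and Section 7 discusses related work. Longer proofs are in the appendices.

## 2 The Instrumental Variable Regime Model

We observe $n$ independent and identically distributed users and work on two time scales.

In the *binary model*, an instrument $Z_t\in\{0,1\}$ is drawn in each period $t=1,\dots,T$, after which the user chooses $W_t\in\{0,1\}$. A regime is a vector $w\in\{0,1\}^T$, and
$$\|w-w'\|=\frac1T\max_t\Big|\sum_{s\le t}(w_s-w'_s)\Big|.$$

In the *continuous-time model*, $t\in[0,1]$, $Z_t$ is the accumulated instrument and $W_t$ is the treatment level, for example accumulated exposure net of a trend. The process $W$ is continuous with $W_0=0$. A regime is a continuous path $w$ with $w_0=0$. We use either the *path norm* $\|w\|=\sup_t|w_t|$ or the *dose seminorm* $\|w\|=|w_1|$.

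Let $\mathcal F_t$ be the observed history of instruments, treatments and covariates. Let $\mathcal G_t\supseteq\mathcal F_t$ be a filtration that also contains the unobservables. Filtrations are augmented in the usual way. The data on a user are her whole observed history and one final outcome $Y$.

**Assumption 2.1** (Consistency and exclusion). *The potential outcomes $Y(w)\in[-1,1]$ are $\mathcal G_0$-measurable, and $Y=Y(W)$.*

**Assumption 2.2** (Sequential randomization). *In the binary model, $P(Z_t=1\mid\mathcal G_{t-1})$ is $\mathcal F_{t-1}$-measurable and lies in $(0,1)$. In continuous time, $Z$ is a standard $(\mathcal G_t)$-Brownian motion.*

**Assumption 2.3** (Continuity). *Almost surely, $w\mapsto Y(w)$ is continuous for $\|\cdot\|$.*

Treatment choices may depend on all past instruments and on all potential outcomes. The target is $\mathbb E[Y(w)]$, whose differences across regimes are the population average treatment regime effects. Effects conditional on initial covariates $X_0$ follow by using the outcomes $f(X_0)Y(w)$ with $|f|\le1$.

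Fix $w$ and write $\omega(\varepsilon)=\sup_{\|w'-w\|\le\varepsilon}|Y(w')-Y(w)|$. We call the outcomes *$\beta$-Hölder*, for $0<\beta\le1$, if $|Y(w')-Y(w'')|\le\|w'-w''\|^\beta$ for all $w',w''$.

Suppose that $h$ is a function of the observed history with $\mathbb E[h\mid\mathcal G_0]=1$. Then $\mathbb E[hY(w)]=\mathbb E[Y(w)]$, so
$$\mathbb E[hY]-\mathbb E[Y(w)]=\mathbb E\big[h\{Y(W)-Y(w)\}\big].\tag{2.1}$$
If also $h\ge0$, then, since $\omega(\varepsilon)$ is $\mathcal G_0$-measurable,
$$\big|\mathbb E[hY]-\mathbb E[Y(w)]\big|\le\mathbb E[\omega(\varepsilon)]+2\,\mathbb E\big[h\mathbf 1\{\|W-w\|>\varepsilon\}\big].\tag{2.2}$$
We therefore look for weights that leave the distribution of user types unchanged and concentrate the treatment near $w$.

## 3 Identification Results for the Binary Model

### 3.1 Population Identification

Let $\mu_1,\dots,\mu_T$ be constants with $\max_t|\sum_{s\le t}(w_s-\mu_s)|\le1$. We call them the intensity of $w$. For example, one click in every four periods has intensity $1/4$.

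**Assumption 3.1** (Reachability). *There are $\kappa>0$ and a $\mathcal G_0$-measurable sign $S\in\{-1,1\}$ such that $p_t(z)=P(W_t=1\mid\mathcal F_{t-1},S,Z_t=z)$ satisfies, for all $t$,*
$$S\{p_t(1)-\mu_t\}\ge\kappa,\qquad S\{p_t(0)-\mu_t\}\le-\kappa.$$

Users with $S=-1$ react against the instrument, and $S$ is unobserved. One rule nevertheless serves both groups: display the ad exactly when the user is close to schedule. Put $K=(\log T)/(4\kappa)$ and
$$\pi_t=\mathbf 1\Big\{\Big|\sum_{s<t}(W_s-\mu_s)\Big|\le K\Big\},\qquad h=\prod_{t=1}^T\frac{\mathbf 1\{Z_t=\pi_t\}}{P(Z_t=\pi_t\mid\mathcal F_{t-1})}.\tag{3.1}$$
Under this rule, users with $S=1$ settle at the upper edge of the band and users with $S=-1$ settle at the lower edge.

**Theorem 3.2.** *Under Assumptions 2.1, 2.2 and 3.1, for $T\ge8$,*
$$\big|\mathbb E[hY]-\mathbb E[Y(w)]\big|\le\mathbb E\Big[\omega\Big(\frac{\log T}{\kappa T}\Big)\Big]+\frac4T.$$

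For $\beta$-Hölder outcomes and fixed $\kappa$, the identified set thus has width $O((\log T/T)^\beta)$.

### 3.2 Sharpness

This order cannot be improved, even under Pham and Chen's assumptions. In each period, independently, let the user be a complier or a never-taker with equal probability. Assumption 3.1 holds with $\mu_t=\kappa=1/4$.

Let $\xi$ indicate a run of $m=\lfloor\frac12\log_2T\rfloor$ never-taking periods. Splitting time into blocks of length $m$ shows that $\mathbb E[\xi]\to1$. If $\xi=1$, then $\|W-w\|\ge\varepsilon:=(m/4-2)/(2T)$ for every sequence of instruments. For large $T$, consider the two $\beta$-Hölder models
$$Y^\pm(w')=\pm\xi\,(\varepsilon^\beta-\|w'-w\|^\beta)_+.$$
Both give $Y=0$, while their means at $w$ differ by $2\varepsilon^\beta\mathbb E[\xi]$.

## 4 Main Identification Results

We now work in continuous time, where identification becomes exact.

### 4.1 Identification and Controllability

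Let $\mathcal I$ be the space of integrals $\int_0^1f_t\,dZ_t$ with $f$ predictable for $(\mathcal F_t)$ and $\mathbb E\int_0^1f_t^2\,dt<\infty$. By Assumption 2.2, every $h\in1+\mathcal I$ has $\mathbb E[h\mid\mathcal G_0]=1$. By Girsanov's theorem, a nonnegative $h$ of this form is the likelihood ratio of a feedback rule that adds a drift to the instrument. Define
$$\Delta(\varepsilon)=\inf\big\{\mathbb E[h\mathbf 1\{\|W-w\|>\varepsilon\}]:\ h\in1+\mathcal I,\ h\ge0\big\}.$$
This is the smallest probability of missing the regime that feedback can approach. It depends only on the law of the observed history, which we call the *first stage*.

The next lemma says which unobservables are compatible with a given first stage.

**Lemma 4.1.** *Let $\xi$ take two values and satisfy $\mathbb E[\xi I]=0$ for all $I\in\mathcal I$. Let $U$ be independent of $(\mathcal F_1,\xi)$. Then Assumption 2.2 holds with $\mathcal G_t=\mathcal F_t\vee\sigma(\xi,U)$.*

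*Proof.* If $s<t$ and $\zeta$ is bounded and $\mathcal F_s$-measurable, then $\zeta(Z_t-Z_s)\in\mathcal I$. Every function of $\xi$ is affine in $\xi$, so it is orthogonal to this variable. Hence $Z$ is a $(\mathcal G_t)$-martingale, and Lévy's characterization applies. ∎

We say that a first stage *identifies* $\mathbb E[Y(w)]$ if any two models that have this first stage, satisfy Assumptions 2.1–2.3 and generate the same law of the data also have the same $\mathbb E[Y(w)]$.

**Theorem 4.2.** *Let $W$ be scalar or vector valued. A first stage identifies $\mathbb E[Y(w)]$ if and only if $\Delta(\varepsilon)=0$ for every $\varepsilon>0$.*

*Proof.* Suppose that $\Delta$ vanishes. Choose nonnegative $h_j\in1+\mathcal I$, depending only on the first stage, with $\mathbb E[h_j\mathbf 1\{\|W-w\|>1/j\}]\le1/j$. By (2.2) and dominated convergence, $\mathbb E[h_jY]\to\mathbb E[Y(w)]$.

Conversely, suppose that $\Delta(\varepsilon)>0$. We may take $\varepsilon\le1$. Put $G=\{\|W-w\|\le\varepsilon\}$. For $I=\int f\,dZ\in\mathcal I$, stop the continuous martingale $1+\int_0^tf\,dZ$ when it reaches zero. This gives $h\in1+\mathcal I$ with $0\le h\le|1+I|$. The distance from the constant $1$ to $\mathcal I$ in $L^1(G^c)$ is therefore at least $\Delta(\varepsilon)$. By the Hahn–Banach theorem there is an $\mathcal F_1$-measurable $m$ with
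$$|m|\le\mathbf 1_{G^c},\qquad\mathbb E[m]\ge\Delta(\varepsilon),\qquad\mathbb E[mI]=0\ \text{ for all }I\in\mathcal I.$$
Draw $\xi\in\{-1,1\}$ with $\mathbb E[\xi\mid\mathcal F_1]=m$, and let $Y^\pm(w')=\pm\xi(\varepsilon-\|w'-w\|)_+$. Both models satisfy the assumptions, by Lemma 4.1. Off $G$ both give $Y=0$. On $G$ the sign $\xi$ is a fair coin given the history. The data thus have the same law, but the two means differ by at least $2\varepsilon\Delta(\varepsilon)$. ∎

The criterion does not require as many instruments as treatments. Suppose that $W_t\in\mathbb R^k$ follows $dW=FW\,dt+c\,dZ+\Sigma\,dV$, where $(Z,V)$ is an $(\mathcal F_t)$-Brownian motion and $(c,Fc,\dots,F^{k-1}c)$ has rank $k$. On $\{|W_{1-\delta}|\le K\}$, Kalman's criterion gives a bounded control $u$ on $[1-\delta,1]$, chosen at time $1-\delta$, that takes the noiseless system to $w_1$. Set $u=0$ otherwise. Under the weight $\exp(\int u\,dZ-\frac12\int u^2dt)$, the error $W_1-w_1$ on this event is centered Gaussian with variance $O(\delta)$. Letting $\delta\to0$ and $K\to\infty$ gives $\Delta=0$ for the dose seminorm. One instrument then identifies the average response to $k$ endogenous doses.

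### 4.2 An Explicit Formula

From here on $W$ is scalar.

**Assumption 4.3** (Relevance). *In some filtration between $(\mathcal F_t)$ and $(\mathcal G_t)$, $W_t=\int_0^tb_s\,ds+M_t$, where $M$ is a continuous local martingale with $d\langle M\rangle_t=v_t\,dt$ and $d\langle M,Z\rangle_t=c_t\,dt$. For some finite $\mathcal G_0$-measurable $\Gamma\ge1$,*
$$|b_t|\le\Gamma,\qquad v_t\le\Gamma,\qquad|c_t|\ge1/\Gamma.$$

The coefficients may depend on the whole past and on unobservables of any dimension. The first-stage coefficient $c_t$ may differ in sign across users and over time. It is observed along each path, because $\int_0^tc_s\,ds$ is the quadratic covariation of $W$ and $Z$. With $\operatorname{sgn}(0)=1$, define
$$A=\int_0^1\operatorname{sgn}(c_t)\operatorname{sgn}(w_t-W_t)\,dZ_t.$$
This score measures how much the instrument happened to push the user toward $w$.

**Theorem 4.4.** *Suppose that Assumptions 2.1–2.3 and 4.3 hold. For every Lipschitz regime $w$, the score $A$ is standard normal and independent of the potential outcomes, and*
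$$\mathbb E[Y(w)]=\lim_{a\to\infty}\mathbb E[Y\mid A\ge a].\tag{4.1}$$
*Consequently $\mathbb E[Y(w)]$ is identified for every regime.*

The sequential structure is essential. In a one-period model, let $(Z,W)$ be standard bivariate normal with squared correlation $r<1$, and put $\varepsilon=\frac12\sqrt{1-r}$. Then $P(|W|>\varepsilon\mid Z)>1/2$. Given $(Z,W)$, draw $\xi\in\{0,1\}$ with mean
$$\frac{\mathbf 1\{|W|>\varepsilon\}}{2P(|W|>\varepsilon\mid Z)}.$$
The variable $\xi$ is independent of $Z$. The models $Y^\pm(x)=\pm\xi(\varepsilon-|x|)_+$ both give $Y=0$, yet $\mathbb E[Y^\pm(0)]=\pm\varepsilon/2$. A Gaussian instrument delivered at once therefore fails to identify the mean for every $r<1$. The same instrument delivered gradually identifies it for every $r>0$.

## 5 Main Estimation Results

Formula (4.1) conditions on a rare event, so we next ask how much data is needed. For this purpose we take the treatment to have unit volatility.

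**Assumption 5.1** (First-stage strength). *We have $W_t=\int_0^tb_s\,ds+M_t$, where $M$ is an $(\mathcal F_t)$-Brownian motion and $|b_t|\le B$. Moreover $d\langle M,Z\rangle_t=\rho_t\,dt$, where $\rho$ is left-continuous with right limits and $\rho_t^2\ge r>0$.*

Thus $r$ bounds the instantaneous first-stage $R^2$ from below. The processes $b$ and $\rho$ are otherwise arbitrary. Define the minimax risk
$$R_n=\inf_{\widehat\mu}\ \sup\ \mathbb E\big|\widehat\mu-\mathbb E[Y(w)]\big|.$$
The infimum is over all estimators. The supremum is over all models with $\beta$-Hölder outcomes that satisfy Assumptions 2.1, 2.2 and 5.1.

### 5.1 Construction of the Weights

For $h\in1+\mathcal I$, (2.1) shows that the estimator $n^{-1}\sum_ih_iY_i$ has risk at most
$$\mathcal R(h)=\mathbb E\big[|h|\min\{2,\|W-w\|^\beta\}\big]+\big(\mathbb E[h^2]/n\big)^{1/2}.\tag{5.1}$$
The following lemma controls both terms.

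**Lemma 5.2.** *Let $e_t=e_0+\int_0^tb'_s\,ds+M_t$, with $e_0$ constant and $|b'_t|\le B'$. Let $\phi>0$ be a smooth solution of $\partial_t\phi+\frac12\partial_y^2\phi=0$ on a domain containing $(0,e_0)$, and let $\zeta$ be the exit time of $(t,e_t)$. Write $\phi_t=\phi(t,e_t)$ and $\gamma_t=\partial_y\log\phi(t,e_t)$. Take $\lambda>0$ with $\lambda(1-r)<r$, take $\eta>0$, and set*
$$\Lambda=\frac{(1+\eta)\lambda}{r-\lambda(1-r)},\qquad u_t=\frac{\Lambda r\gamma_t}{\lambda\rho_t},\qquad h_t=\exp\Big(\int_0^tu_s\,dZ_s-\frac12\int_0^tu_s^2\,ds\Big).$$
*Then $N_t=e^{-C_0t}h_t^{1+\lambda}\phi_t^{-\Lambda}$ is a local supermartingale before $\zeta$, where $C_0=\Lambda B'^2/(2\eta)$. If $B'=0$, this also holds with $\eta=C_0=0$.*

*Proof.* We have $d\log\phi_t=\gamma\,dM+(\gamma b'-\gamma^2/2)\,dt$. By Itô's formula, the drift of $N$ divided by $N$ is
$$\tfrac12(1+\lambda)\lambda u^2-(1+\lambda)\Lambda\rho u\gamma+\tfrac12\Lambda(\Lambda+1)\gamma^2-\Lambda\gamma b'-C_0.$$
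Since $\rho^2\ge r$, the first three terms sum to at most
$$\frac{\Lambda\gamma^2}2\Big(1+\Lambda-\frac{(1+\lambda)\Lambda r}\lambda\Big)=-\frac{\eta\Lambda\gamma^2}2.$$
Finally, $\Lambda B'|\gamma|\le\eta\Lambda\gamma^2/2+C_0$. ∎

Since $N$ is nonnegative, it has a finite limit at $\zeta$, and $\mathbb E[N_\tau\mathbf 1\{\tau<\zeta\}]\le N_0$ for stopping times $\tau$. Our weights are stopped versions of $h_t$. They do not involve $b$. Both $\rho$ and the stochastic integral can be computed path by path (Karandikar, 1995), so one statistic serves the whole class of models.

### 5.2 Least Favorable Selection

For lower bounds we use the *Gaussian first stage*
$$W=\sqrt r\,Z+\sigma V,\qquad\sigma=\sqrt{1-r},$$
where $(Z,V)$ is a planar Brownian motion that generates $(\mathcal F_t)$. Here every event about the treatment path is the selection event of a probit model.

**Lemma 5.3.** *Let $G$ be an event determined by the path $W$, with $P(G)=\bar\Phi(a)\in(0,1)$, where $\bar\Phi=1-\Phi$ is the standard normal tail. There are independent standard normal variables $N^Z$ and $N^V$, both $\mathcal F_1$-measurable, such that*
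$$G=\{\sqrt r\,N^Z+\sigma N^V>a\}\quad\text{almost surely},$$
*and every bounded function of $N^V$ is orthogonal to $\mathcal I$.*

By Lemma 4.1, the users with small $N^V$ form an admissible hidden type. They rarely enter $G$, so the data say little about their outcomes there.

### 5.3 The Minimax Risk

The two lemmas lead to matching bounds. Let $\theta$ be the solution in $(0,\min\{r,1/2\})$ of
$$\theta(1-\theta)=\beta(1-2\theta)(r-\theta).\tag{5.2}$$
It exists and is unique, because on this interval the left side increases from zero and the right side decreases to zero.

**Theorem 5.4.** *Fix $r,\beta\in(0,1]$, $B\ge0$ and a Lipschitz regime $w$.*

*(i) For the dose seminorm, there are constants $c,C>0$ such that, for all large $n$,*
$$\frac{c\,n^{-\theta}}{\log n}\le R_n\le C\,n^{-\theta}\exp\big(CB\sqrt{\log n}\big).$$

*(ii) For the path norm,*
$$R_n=(1+o(1))\Big(\frac{\pi^2}{8r\log n}\Big)^{\beta/2}.$$

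*Both lower bounds hold even if the first stage is known to be Gaussian.*

At $r=1$ the Gaussian first stage makes the treatment exogenous, and (5.2) gives the regression exponent $\beta/(2\beta+1)$ of Stone (1980). As $r\to0$, $\theta\sim\beta r/(1+\beta)$. The rate for a dose is thus polynomial for every relevant instrument. In part (ii), endogeneity replaces $n$ by $n^r$ in the leading term.

## 6 Application

### 6.1 Setup

Return to the binary model, without covariates. Suppose that the observed pairs $(Z_t,W_t)$ are independent over time, with a known common law and squared correlation $r\in(0,1)$. Given a user's unobserved type, her clicks may still depend on her whole history. Assumption 3.1 is not imposed.

Put $p=P(W_t=1)$, and let $W^T$ be the linear interpolation of the standardized click counts
$$W^T_{t/T}=\frac{\sum_{s\le t}(W_s-p)}{\sqrt{Tp(1-p)}}.$$
Suppose that the outcome is $Y(W^T)$, where $Y(\cdot)$ is a $\mathcal G_0$-measurable $\beta$-Hölder function of continuous paths, bounded by one. The regimes now considered are within order $\sqrt T$ clicks of typical behavior. Let $R_{n,T}$ be the minimax risk for $\mathbb E[Y(w)]$ under Assumption 2.2.

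### 6.2 Result

**Theorem 6.1.** *Both parts of Theorem 5.4, with $B=0$, hold when $R_n$ is replaced by $\liminf_{T\to\infty}R_{n,T}$ or by $\limsup_{T\to\infty}R_{n,T}$.*

For Lipschitz outcomes, (5.2) gives $\theta=\frac13\big(1+r-\sqrt{1-r+r^2}\big)$.

| $r$ | 0.10 | 0.25 | 3/7 | 0.50 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $\theta$ | 0.049 | 0.116 | 0.187 | 0.211 | 0.283 | 0.333 |

Table 1: Minimax exponent for the population effect of a dose when $\beta=1$.

As an example, repeat the second period of Pham and Chen's simulation design independently $T$ times. The ad is displayed with probability $3/4$. The click probability is $1$ if it is displayed and $1/2$ otherwise. Full compliers have share $2^{-T}$. The squared correlation is $3/7$, so over long horizons the population dose response is estimable at rate $n^{-\theta}$ with $\theta=(10-\sqrt{37})/21$.

A platform that controls the instrument can do much better by running rule (3.1) and averaging outcomes. For a regime of intensity $3/4$, with outcomes Lipschitz in the distance of Section 3, the error is at most $n^{-1/2}+4(1+\log T)/T$.

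## 7 Conclusions

A long IVR identifies population effects because its instruments can be reweighted to respond to what each user has already done. Controllability is exactly the condition needed, and the first-stage $R^2$ sets the statistical cost.

With one continuous treatment, Imbens and Newey (2009) identify the average response by assuming a scalar monotone first-stage error. Kasy (2014) sought to remove this restriction, and the corrigendum of Hoderlein et al. (2017) shows that the argument needs further assumptions. Theorem 4.4 removes it by using the timing of the instrument. Bounds also shrink with $T$ in Chernozhukov et al. (2013) and de Paula and Tamer (2026), who use repeated outcomes. We observe one outcome per user. Instruments for continuous-time processes are also studied by Florens and Simon (2010) and Pennig, Mogensen and Kilbertus (2026). Thams et al. (2024) show that lags of one instrument can identify several linear effects.

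Several of our tools are borrowed.

- Weighting to evaluate a feedback rule is due to Robins (1986) and Murphy et al. (2001), and in continuous time to Røysland (2011).
- Steering a system whose response has unknown sign goes back to Nussbaum (1983).
- Navjeevan, Pinto and Santos (2023) characterize identification by duality in static instrumental variable models.
- Formula (4.1) is a form of identification at infinity, whose slow rates are studied by Andrews and Schafgans (1998) and Khan and Tamer (2010).
- The power transformation in Lemma 5.2 comes from portfolio choice with unhedgeable risk (Zariphopoulou, 2001).
- The construction in Lemma 5.3 is related to the embedding of Bass (1983) and to Eldan's (2015) work on Gaussian noise stability.

To our knowledge, the identification theorems and the rate (5.2) are new. We have not determined the subpolynomial factor in Theorem 5.4(i), the rate for $\beta>1$, or how large $T$ must be in Theorem 6.1.

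## Appendix A: Proof of Theorem 3.2

The partial products in (3.1) form a $(\mathcal G_t)$-martingale, so $\mathbb E[h\mid\mathcal G_0]=1$. Let $dQ=h\,dP$. The $t$-th partial product is a function of $(\mathcal F_{t-1},Z_t)$. Hence $Q(W_t=1\mid\mathcal F_{t-1},S)=p_t(\pi_t)$.

Put $D_t=S\sum_{s\le t}(W_s-\mu_s)$. Call step $t$ *inside* if $|D_{t-1}|\le K$, and *outside* otherwise. Under $Q$, given $(\mathcal F_{t-1},S)$, the increment $D_t-D_{t-1}$ lies in an interval of length one. Its mean is at least $\kappa$ on inside steps and at most $-\kappa$ on outside steps. By Hoeffding's lemma, $e^{-8\kappa(D_t-D_{t-1})}$ has conditional mean at most one on inside steps. The same holds for $e^{8\kappa(D_t-D_{t-1})}$ on outside steps.

Fix a starting time. By the maximal inequality for nonnegative supermartingales, each of the following events has $Q$-probability at most $e^{-8\kappa K}=T^{-2}$:

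- $D$ falls by more than $K$ during consecutive inside steps from that time;
- $D$ rises by more than $K$ during consecutive outside steps from that time.

With probability at least $1-2/T$, neither event occurs for any starting time. Suppose that this is so. Since $\kappa\le1/2$ and $T\ge8$, we have $K\ge1$. Until $D$ first falls below $-K$, every stay in $[-K,K]$ starts at a nonnegative value. So $D$ never falls below $-K$. Every stay above $K$ starts at a value of at most $K+1$, so $D$ never exceeds $2K+1$. Therefore
$$\|W-w\|\le\frac{2K+2}T\le\frac{\log T}{\kappa T}.$$
Now apply (2.2). ∎

## Appendix B: Proof of Theorem 4.4

The integrand defining $A$ has modulus one. By Lévy's characterization, $A$ is the terminal value of a $(\mathcal G_t)$-Brownian motion. It is therefore standard normal and independent of $\mathcal G_0$. Apply (2.2) with $h=\mathbf 1\{A\ge a\}/\bar\Phi(a)$. It remains to show that, with $e=W-w$ and any $\varepsilon>0$,
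$$P\Big(\sup_t|e_t|\ge\varepsilon\ \Big|\ A\ge a\Big)\to0.$$

Let $dQ=\exp(aA-a^2/2)\,dP$. By Girsanov's theorem, under $Q$ the process $e$ has variance rate $v_t$ and drift
$$b_t-\dot w_t+a|c_t|\operatorname{sgn}(-e_t).$$
Let $L$ be the Lipschitz constant of $w$. Fix $K\ge1$, take $a\ge2K(K+L)$, and put $\alpha=a/(2K^2)$. Let $\tau$ be the smallest of the following three times: the time $1$, the first time that $|e_t|=\varepsilon$, and
$$\inf\Big\{t:\int_0^t\mathbf 1\{|b_s|>K\text{ or }v_s>K\text{ or }|c_s|<1/K\}\,ds>0\Big\}.$$
Before $\tau$, the drift of $e$ points toward zero and has size at least $\alpha K$. The drift of $\cosh(\alpha e_t)$ is then at most
$$\alpha^2K\big(\tfrac12\cosh(\alpha e_t)-|\sinh(\alpha e_t)|\big)\le\tfrac12\alpha^2K.$$
Thus $\mathbb E_Q[\cosh(\alpha e_\tau)]\le1+\alpha^2K/2$. On $E=\{\sup_t|e_t|\ge\varepsilon,\ \Gamma\le K\}$ we have $|e_\tau|=\varepsilon$. On $\{A\ge a\}$ we have $dP/dQ\le e^{-a^2/2}$. Hence
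$$P(E\mid A\ge a)\le\frac{e^{-a^2/2}}{\bar\Phi(a)}\cdot\frac{1+\alpha^2K/2}{\cosh(\alpha\varepsilon)}\to0,$$
because the first factor is $O(a)$. Also $P(\Gamma>K\mid A\ge a)=P(\Gamma>K)$, which tends to zero as $K\to\infty$. This proves (4.1).

Lipschitz paths are dense among regimes, and $\mathbb E[Y(w)]$ is continuous in $w$. This gives the last claim. ∎

## Appendix C: Upper Bounds in Theorem 5.4

### C.1 The Dose

Apply Lemma 5.2 with $e_t=W_t-w_1$, $\zeta=1$ and
$$\phi(t,y)=(1-t)^{-1/2}\exp\Big(-\frac{y^2}{2(1-t)}\Big).$$
We choose $\lambda$ and $\eta$ so that $\Lambda=\beta(1-\lambda)$. Let $\lambda_*=\theta/(1-\theta)$.

- If $B=0$, take $\lambda=\lambda_*$ and $\eta=0$. The required identity is then (5.2).
- If $B>0$, take $\lambda=\lambda_*-(\log n)^{-1/2}$ and define $\eta$ by the identity. The function $\beta(1-\lambda)\{r-\lambda(1-r)\}/\lambda$ equals one at $\lambda_*$ and has a negative derivative there. So $\eta\asymp(\log n)^{-1/2}$ and $C_0=O(\sqrt{\log n})$.

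Put
$$\varepsilon_t=\min\{1,1/\phi_t\},\qquad H=n^{1/(1+\lambda)},\qquad\tau=\inf\{t<1:h_t\ge H\varepsilon_t^\beta\}.$$
At time zero, $h_0=\varepsilon_0=1<H$. The stopped process $h_{t\wedge\tau}$ is bounded by $H$, so it has a limit $\bar h\in1+\mathcal I$. On $\{\tau<1\}$ we have $\bar h=H\varepsilon_\tau^\beta$.

Otherwise $\bar h=0$. Indeed, $W_1\ne w_1$ almost surely by Girsanov's theorem, so $\phi_t\to0$, while $N_t$ has a finite limit.

Since $\Lambda=\beta(1-\lambda)$ and $\varepsilon_\tau\le1/\phi_\tau$, Lemma 5.2 gives
$$J:=\mathbb E[\bar h\,\varepsilon_\tau^\beta;\ \tau<1]=H^{-\lambda}\,\mathbb E[h_\tau^{1+\lambda}\varepsilon_\tau^\Lambda;\ \tau<1]\le H^{-\lambda}e^{C_0+\Lambda w_1^2/2}.$$
Moreover $\mathbb E[\bar h^2]=HJ$.

It remains to bound the bias. If $\tau<1$ and $\phi_\tau>1$, the formula for $\phi$ gives $1-\tau\le\varepsilon_\tau^2$ and
$$e_\tau^2=(1-\tau)\log\frac{\varepsilon_\tau^2}{1-\tau}\le\varepsilon_\tau^2.$$
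Hence $\mathbb E[|e_1|\mid\mathcal F_\tau]\le(2+B)\varepsilon_\tau$. By Jensen's inequality,
$$\mathbb E\big[\min\{2,|e_1|^\beta\}\mid\mathcal F_\tau\big]\le(2+B)\varepsilon_\tau^\beta.$$
This also holds when $\phi_\tau\le1$, because then $\varepsilon_\tau=1$. Therefore
$$\mathcal R(\bar h)\le(2+B)J+(HJ/n)^{1/2}=O\big(e^{C_0}n^{-\lambda/(1+\lambda)}\big).$$
Since $\lambda_*/(1+\lambda_*)=\theta$, this is the claimed bound.

### C.2 The Path

Fix small $\lambda,\eta>0$. Let $H=n^{1-\eta}$, and define $\nu$ and $\varepsilon$ by
$$\nu=\frac{\pi^2}{8\varepsilon^2}=(1-2\eta)\frac\lambda\Lambda\log n.$$
Apply Lemma 5.2 with $e=W-w$ and $\phi(t,y)=e^{\nu t}\cos(\pi y/(2\varepsilon))$ on $|y|<\varepsilon$. The drift of $e$ is bounded because $w$ is Lipschitz. If $|e|$ reaches $\varepsilon$, then $\phi_t\to0$ and hence $h_t\to0$. We set $h=0$ from that time on.

Stop $h$ at the first time $\tau$ that it reaches $H$, and call the terminal value $\bar h$. Then $\bar h\in1+\mathcal I$ and $\mathbb E[\bar h^2]\le H$. Since $\phi\le e^\nu$ and $\phi_0=1$,
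$$\mathbb E[\bar h;\ \tau\le1]=H^{-\lambda}\mathbb E[h_\tau^{1+\lambda};\ \tau\le1]\le H^{-\lambda}e^{C_0+\Lambda\nu}=e^{C_0}n^{-\eta\lambda}.$$
Off $\{\tau\le1\}$, either $\bar h=0$ or $\|e\|<\varepsilon$. Thus
$$\mathcal R(\bar h)\le\varepsilon^\beta+2e^{C_0}n^{-\eta\lambda}+n^{-\eta/2}=(1+o(1))\varepsilon^\beta.$$
Finally let $\lambda,\eta\to0$, so that $\lambda/\Lambda\to r$. ∎

## Appendix D: Lower Bounds in Theorem 5.4

### D.1 Proof of Lemma 5.3

The process $W$ is a Brownian motion. By martingale representation, $P(G\mid W_s,\,s\le t)$ is a constant plus an integral with respect to $W$. It reaches $\{0,1\}$ at a time $\zeta\le1$. For $t<\zeta$, write it as $\Phi(q_t)$. By Itô's formula there is a predictable $g$ with
$$dq_t=g_t\,dW_t+\tfrac12q_tg_t^2\,dt,\qquad q_0=-a.$$
Put $\chi_t=\int_0^tg_s^2\,ds$ and $\psi_t=e^{-\chi_t/2}g_t\mathbf 1\{t<\zeta\}$. For $t<\zeta$,
$$e^{-\chi_t/2}q_t=-a+\int_0^t\psi_s\,dW_s,\qquad\int_0^t\psi_s^2\,ds=1-e^{-\chi_t}.\tag{D.1}$$
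As $t\uparrow\zeta$, the stochastic integral converges while $|q_t|\to\infty$. Hence $\chi_t\to\infty$, and $\int_0^1\psi_s^2\,ds=1$.

Define $N^Z=\int_0^1\psi\,dZ$ and $N^V=\int_0^1\psi\,dV$. For real $x,y$, the process
$$\exp\Big(i\int_0^t\psi\,(x\,dZ+y\,dV)+\frac{x^2+y^2}2\int_0^t\psi_s^2\,ds\Big)$$
is a bounded martingale. Taking its mean at $t=1$ shows that $N^Z$ and $N^V$ are independent standard normals.

Taking $x=0$ shows that $e^{iyN^V}$ is a constant plus an integral with respect to $V$. So for $I\in\mathcal I$, the signed measure $\mathbb E[I;\ N^V\in\cdot\,]$ has zero Fourier transform and therefore vanishes. This is the claimed orthogonality.

By (D.1), the variable $-a+\sqrt r\,N^Z+\sigma N^V$ is nonnegative on $G$ and nonpositive off $G$. It is almost surely nonzero, which completes the proof. ∎

### D.2 A Two-Point Bound

Let $\varepsilon^\beta\le1/2$, $G=\{\|W-w\|\le\varepsilon\}$ and $P(G)=\bar\Phi(a_1)$. For a real $a_2$, put $\xi=\mathbf 1\{N^V<-a_2\}$. By Lemma 5.3,
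$$P(\xi=1,\,G)\le\bar\Phi(a_2)\,\bar\Phi\Big(\frac{a_1+\sigma a_2}{\sqrt r}\Big).$$
Let $U$ be independent noise with density $f(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$, and define
$$Y^\pm(w')=U\pm\xi\,(\varepsilon^\beta-\|w'-w\|^\beta)_+.\tag{D.2}$$
These outcomes are $\beta$-Hölder and bounded by one. Both models satisfy Assumption 2.2, by Lemma 4.1. Their means at $w$ are $\pm\varepsilon^\beta\bar\Phi(a_2)$.

Since $\int\{(\sqrt f)'\}^2=\pi^2$, we have
$$\int\big(\sqrt{f(y-s)}-\sqrt{f(y+s)}\big)^2dy\le4\pi^2s^2.$$
The squared Hellinger distance between the two laws of one user's data is thus at most $4\pi^2\varepsilon^{2\beta}P(\xi=1,G)$. Squared Hellinger distance is subadditive over users, and Hellinger distance bounds total variation. Le Cam's two-point inequality gives
$$R_n\ge\varepsilon^\beta\bar\Phi(a_2)\Bigg(1-2\pi\sqrt{n\,\varepsilon^{2\beta}\,\bar\Phi(a_2)\,\bar\Phi\Big(\frac{a_1+\sigma a_2}{\sqrt r}\Big)}\Bigg).\tag{D.3}$$

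### D.3 The Dose

With $k=1/\theta$, equation (5.2) reads $k-1=\beta(k-2)(kr-1)$. Set $a_2=\sigma a_1/(kr-1)$. Then $a_1+\sigma a_2=r(k-1)a_1/(kr-1)$, and
$$\frac{(a_1+\sigma a_2)^2}r-(k-1)a_2^2=\frac{(k-1)a_1^2}{kr-1}=\beta(k-2)a_1^2.$$
Equivalently,
$$2\beta a_1^2+a_2^2+\frac{(a_1+\sigma a_2)^2}r=k(\beta a_1^2+a_2^2).\tag{D.4}$$
Choose $a_1>0$ so that both sides of (D.4) equal $2\log n$. Choose $\varepsilon$ so that $P(G)=\bar\Phi(a_1)$.

For $y\ge0$ we have $\bar\Phi(y)\asymp e^{-y^2/2}/(1+y)$, and therefore $\varepsilon\asymp e^{-a_1^2/2}/a_1$. By (D.4), the expression under the root in (D.3) is $O(a_1^{-2\beta})$, which tends to zero. The leading factor is at least a constant times
$$a_1^{-2}e^{-(\beta a_1^2+a_2^2)/2}\asymp\frac{n^{-\theta}}{\log n}.$$

### D.4 The Path

Anderson's inequality states that shifting a symmetric convex set cannot increase its probability under a centered Gaussian law. Together with the classical series for the maximum modulus of Brownian motion, it gives
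$$P(G)\le P\Big(\sup_t|W_t|\le\varepsilon\Big)\le\frac4\pi\exp\Big(-\frac{\pi^2}{8\varepsilon^2}\Big).$$
Also $P(G)>0$, since Wiener measure has full support. Fix $\eta>0$ and $a_2$, and choose $\pi^2/(8\varepsilon^2)=(1+\eta)r\log n$. Then $a_1^2/(2r)\ge(1+\eta-o(1))\log n$, so the root in (D.3) tends to zero. Hence
$$R_n\ge(1-o(1))\,\varepsilon^\beta\bar\Phi(a_2).$$
Let $a_2\to-\infty$ and $\eta\to0$. ∎

## Appendix E: Proof of Theorem 6.1

Fix $n$, and relabel the instrument so that the correlation is positive. Define $Z^T$ from the instruments in the same way as $W^T$, and put $V^T=(W^T-\sqrt r\,Z^T)/\sigma$. Regression on a binary variable is linear. So the period-$t$ increment of $V^T$ has mean zero given $(\mathcal F_{t-1},Z_t)$. By Donsker's theorem, $(Z^T,V^T)$ converges in law to the Brownian motion $(Z,V)$ of the Gaussian first stage.

Call an integrand *elementary* if it is constant on each interval of a fixed finite grid, with a value that is a bounded continuous function of $(Z,V)$ at the grid points up to the start of that interval. Elementary integrands are dense among square-integrable predictable ones. Each elementary integral has a discrete counterpart, obtained by using $(Z^T,V^T)$ and rounding the grid down to multiples of $1/T$. The counterparts converge in law jointly with $W^T$, and their fourth moments are bounded in $T$.

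*Upper bounds.* Approximate the weight $\bar h$ of Appendix C in $L^2$ by $h'=1+\int f\,dZ$ with $f$ elementary. Its counterpart $h^T$ has $\mathbb E[h^T\mid\mathcal G_0]=1$ in every binary model considered. So (5.1), with $W^T$ in place of $W$, bounds the risk of $n^{-1}\sum_ih_i^TY_i$. By uniform integrability, this bound tends to $\mathcal R(h')$. Since $\mathcal R$ is continuous on $L^2$, we get $\limsup_TR_{n,T}\le\mathcal R(\bar h)$.

*Lower bounds.* Take $\xi$, $\varepsilon$ and $G$ from Appendix D.2. By martingale representation and orthogonality to $\mathcal I$, the variable $\xi-\mathbb E[\xi]$ is an integral with respect to $V$ alone. For $\eta\in(0,1)$, choose an elementary $f$ such that $\mathbb E[\xi]+\int f\,dV$ is within $\eta$ of $\xi$ in $L^2$.

Its counterpart is the terminal value of a martingale $(m_t)_{t\le T}$. The increments of $m$ are $O(T^{-1/2})$ and have mean zero given $(\mathcal F_{t-1},Z_t)$. Stop $m$ when its distance from $[0,1]$ first exceeds $\sqrt\eta$, and call the terminal value $\tilde m$. The squared distance is a submartingale, so Doob's inequality bounds the probability of stopping by $\eta+o(1)$. For large $T$ we have $|\tilde m|\le1+2\sqrt\eta\le3$. Since the tube is closed,
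$$\limsup_{T\to\infty}\mathbb E\big[|\tilde m|\mathbf 1\{\|W^T-w\|\le\varepsilon\}\big]\le P(\xi=1,G)+4\eta.$$

Draw $\xi^T\in\{-1,1\}$ with $\mathbb E[\xi^T\mid\mathcal F_T]=\tilde m/(1+2\sqrt\eta)$. Its mean given $(\mathcal F_{t-1},Z_t)$ does not depend on $Z_t$. Hence Assumption 2.2 holds with $\mathcal G_t=\mathcal F_t\vee\sigma(\xi^T,U)$.

Use the outcomes (D.2) with $\xi^T$ in place of $\xi$. Their means at $w$ are $\pm\varepsilon^\beta\bar\Phi(a_2)/(1+2\sqrt\eta)$. Given the history, the two laws of $Y$ are mixtures with a common component of weight at least $1-|\tilde m|$. The remaining components are the two shifts of the noise density. By convexity, the squared Hellinger distance for one user is at most
$$4\pi^2\varepsilon^{2\beta}\,\mathbb E\big[|\tilde m|\mathbf 1\{\|W^T-w\|\le\varepsilon\}\big].$$
Letting $T\to\infty$ and then $\eta\to0$ gives (D.3) for $\liminf_TR_{n,T}$. Appendices D.3 and D.4 complete the proof. ∎
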